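# Sharp Worst-Case Bounds for Vector, Product and Scalar Quantization: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent comparison of vector, product and scalar quantization places their worst-case errors on $[-1,1]^d$ between $\frac14 dK^{-2/d}$ and $8dK^{-2/d}$, for codebook sizes $K\ge 2^d$. We replace these estimates by exact values and best constants. First, we find the exact worst-case error of scalar quantization for every $d\ge3$ and every $K<2^{d+1}$, and for a family of larger $K$. At one bit per coordinate it is $d/(2e)$. This also identifies $1/(8e)$ as the optimal cost of sending a number in $[0,1]$ with one bit and shared randomness. Second, we prove that the best constants in the comparison are $2/(\pi e)$ and $5/(2e)$. In particular, the constant $1/4$ is false in high dimension. Third, for data on a subspace, we determine the worst-case error of every product quantization scheme up to universal factors, and find its exact high-resolution constant under a divisibility condition. The main step is the explicit solution of a game between a source and a random codebook.

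## 1 Introduction

Vector quantization (VQ), product quantization (PQ) and scalar quantization (SQ) impose successively stronger restrictions on a codebook. *A Unifying View of Vector, Product and Scalar Quantization* (Anonymous, n.d.; see also Fang et al., 2026) measures the price of these restrictions. Let $\mathcal P$ be the set of distributions on $[-1,1]^d$. Proposition 2 of that paper asserts that, for $K\ge2^d$,

$$\frac{d}{4K^{2/d}}\le \sup_{\mathbb P\in\mathcal P}\mathcal E^*_{\rm VQ}(\mathbb P,K)\le \sup_{\mathbb P\in\mathcal P}\mathcal E^*_{\rm SQ}(\mathbb P,K)\le \frac{8d}{K^{2/d}}.\tag{1}$$

Its Proposition 3 gives

$$\mathcal E^*_{\rm VQ}(\mathbb P,K)\le \frac{8dk}{K^{2/k}},\qquad \mathcal E^*_{\rm PQ}(\mathbb P',K,M)\ge \frac{M}{4K^{2/M}}.\tag{2}$$

The first bound in (2) is for $K\ge2^k$ and any $\mathbb P\in\mathcal P$ on a $k$-dimensional subspace. The second is for $K\ge 2^d$ and a particular $\mathbb P'$ on a line. We sharpen these statements in three steps.

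First, we compute the worst-case SQ error exactly at low rates. With $b\le d$ bits it is

$$\sup_{\mathbb P\in\mathcal P}\mathcal E^*_{\rm SQ}(\mathbb P,2^b)=\begin{cases}d-b,& b\le d/2,\\[2pt] \dfrac d2\,e^{1-2b/d},& d/2\le b\le d.\end{cases}\tag{3}$$

Second, we find the best constants in (1). The upper constant falls from $8$ to $5/(2e)\approx0.920$, which is attained. The lower constant must be corrected to $2/(\pi e)\approx0.234$.

Third, we replace (2) by matching bounds. For $M$ equal blocks, the worst-case error on $k$-dimensional subspaces has order $dK^{-2/\min(d,Mk)}$ for every $K\ge1$.

The contributions are thus of two kinds:

1. **An exact minimax solution.** We exhibit a least favorable source and an optimal random codebook. They yield (3) and the constant $5/(2e)$, which are the main new results.
2. **A sharp comparison on subspaces.** Using classical results of Shannon, Zador and Ball, we remove the factor $k$ in (2), raise $M$ to $d$ for equal blocks, and identify the limiting constants.

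## 2 Background

### 2.1 Vector Quantization

For $X\sim\mathbb P$, the optimal error with $K$ codewords is

$$\mathcal E^*_{\rm VQ}(\mathbb P,K)=\inf_{|\phi|\le K}\mathbb E\,\mathrm{dist}(X,\phi)^2 .$$

We use two standard facts. Logarithms are natural unless a base is shown.

**Optimal codebooks** (Graf & Luschgy, 2000, Section 4). Suppose $\mathbb P$ has bounded support with at least $K$ points. Then an optimal codebook exists, and every optimal codebook has $K$ points. Its nearest-neighbor cells have positive probability and null boundaries, and each codeword is the mean of its cell.

**Zador's constant.** Put

$$G_r=\frac1r\inf_{N\ge1}N^{2/r}\,\mathcal E^*_{\rm VQ}\big(\mathrm{Unif}[0,1]^r,N\big).$$

Shannon's lower bound and Zador's random-coding bound (Shannon, 1959; Zador, 1982; Graf & Luschgy, 2000, Sections 6, 8 and 9) give

$$G_r\ge\frac1{2\pi e},\qquad \lim_{r\to\infty}G_r=\frac1{2\pi e}.\tag{4}$$

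Also $G_1=1/12$.

### 2.2 Product Quantization

PQ (Jégou et al., 2011) splits the coordinates into fixed blocks of sizes $d_1,\dots,d_M$ and uses a product codebook. If $\mathbb P_m$ is the law of block $m$, then

$$\mathcal E^*_{\rm PQ}(\mathbb P,K,M)=\min_{n_1\cdots n_M\le K}\ \sum_{m=1}^M\mathcal E^*_{\rm VQ}(\mathbb P_m,n_m).\tag{5}$$

We call the list of positive integers $(n_m)$ an *allocation*.

### 2.3 Scalar Quantization

SQ is the case $M=d$. For a distribution $\mu$ on $[-1,1]$, write

$$D_n(\mu)=\mathcal E^*_{\rm VQ}(\mu,n),\qquad s_n=\sup_\mu D_n(\mu).$$

The two suprema in (1) are denoted $\mathcal W_{\rm VQ}(d,K)$ and $\mathcal W_{\rm SQ}(d,K)$.

## 3 On the Worst-Case Error of Quantization Algorithms

**Challenges.** In (1), the codebook is chosen after the source. This differs from classical robust quantization (Bath & VandeLinde, 1982), where one quantizer must serve a whole class. The order matters: a fixed two-point codebook on $[-1,1]$ has worst-case error at least $1/4$, which exceeds $s_2$.

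High-resolution theory (Zador, 1982) does not give values at small $K$. Recent work at finite codebook sizes treats specific sources, such as the uniform measure on a cube (Pronzato & Zhigljavsky, 2026) and Gaussian data under PQ (Liberty et al., 2026).

The closest earlier work is that of Ben Basat et al. (2021), who study sending $x\in[0,1]$ with one bit and shared randomness. For the worst-case mean squared error, with bias allowed, they give a lower bound of about $0.045$ and schemes of cost about $0.046$. We know of no earlier determination of the optimum.

**Solutions.** As in that work, we use random codebooks for upper bounds and hard sources for lower bounds. The new ingredient is a pair for which the two bounds meet.

Our source is a Student $t_2$ law with each tail collapsed to its mean. It is known that under $t_2$ every threshold lies midway between the conditional means on its two sides (see Nevzorov et al., 2003). The same property makes a continuum of two-point codebooks optimal for our source. We mix these codebooks so that the expected error is constant on the support of the source and no larger elsewhere.

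## 4 A Minimax Perspective

### 4.1 The One-Dimensional Game

**Definition 1.** *For $u\ge0$, put $c=e^{-u}$ and $\ell=c\sinh u$. The distribution $\mu_u$ has density*

$$\frac{c^2}{2(c^2+x^2)^{3/2}}\quad\text{on }[-\ell,\ell],$$

*and an atom of mass $(1-\tanh u)/2$ at each of $-1$ and $1$.*

**Proposition 1.** *Let $w_1,w_2,w_3\ge0$ sum to one, with $w_3\le1/3$. The function*

$$f(u)=e^{-2u}\,(u+w_1-w_3\tanh u)$$

*has a unique maximizer $u^\star$ on $[0,\infty)$, and $\tanh u^\star<1/2$. Moreover,*

$$\sup_\mu\ \sum_{n=1}^3w_nD_n(\mu)=f(u^\star),$$

*and $\mu_{u^\star}$ attains the supremum. In particular $s_2=1/(2e)$, and $\mu_{1/2}$ is the only distribution attaining $s_2$.*

**Corollary 1.** *For one-bit protocols with shared randomness, the least worst-case mean squared error in estimating $x\in[0,1]$ is $1/(8e)=0.04598\ldots$*

Appendix A contains both proofs. For more levels we have the following estimate, proved in Appendix B.

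**Proposition 2.** *For every $n\ge2$,*

$$\frac1{3(n-3/5)^2}\le s_n\le\frac1{3(n-3/4)^2}.$$

### 4.2 Exact Error of Optimal SQ

In dimension $d$ the quantizer also chooses an allocation. Below, $a_1$ and $a_3$ count the coordinates that receive one and three levels. The others receive two.

**Proposition 3.** *Suppose that one of the following holds.*

*(a) $1\le K<2^{d+1}$. Set $b=\lfloor\log_2K\rfloor$ and $a_1=d-b$. Set $a_3=1$ if $K\ge3\cdot2^{b-1}$, and $a_3=0$ otherwise.*

*(b) $K=2^{d-j}3^j$ for an integer $0\le j\le d$. Set $a_1=0$ and $a_3=j$.*

*If $a_3\le d/3$, then*

$$\mathcal W_{\rm SQ}(d,K)=\max_{u\ge0}\ e^{-2u}\,(du+a_1-a_3\tanh u).\tag{6}$$

*If $u^\star$ is the maximizer, every distribution whose $d$ marginals equal $\mu_{u^\star}$ attains this value.*

The proof is in Appendix C. In case (a), the condition on $a_3$ is automatic for $d\ge3$. When $a_3=0$ the maximizer is $(b/d-1/2)_+$, which gives (3). Thus random signs are a hardest source up to half a bit per coordinate. Above that rate, the extremal source in Proposition 3 acquires a continuous part.

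### 4.3 Best Constants for VQ, PQ, and SQ

**Proposition 4.** *For all $d\ge1$ and $K\ge2^d$,*

$$\frac{2}{\pi e}\,\frac d{K^{2/d}}\le\mathcal W_{\rm VQ}(d,K)\le\mathcal W_{\rm SQ}(d,K)\le\frac5{2e}\,\frac d{K^{2/d}}.$$

*Neither constant can be improved. The last inequality is an equality exactly when $(d,K)=(2,5)$.*

The proof is in Appendix D. The worst-case PQ error lies between the two middle terms.

Since $2/(\pi e)<1/4$, the lower bound in (1) is false. Its proof uses $\pi^{d/2}/(2^d\Gamma(d/2+1))\le d^{-d/2}$, which fails already for $d=2$. The order $\Theta(dK^{-2/d})$ is unaffected.

### 4.4 Low-Dimensional Sources

For $1\le k\le d$, let $\mathcal P_k\subseteq\mathcal P$ consist of the distributions supported on some $k$-dimensional linear subspace. Fix the blocks, put $r_m=\min(k,d_m)$, and define

$$\mathcal W_k=\sup_{\mathbb P\in\mathcal P_k}\mathcal E^*_{\rm PQ}(\mathbb P,K,M),\qquad \Phi=\min\Big\{\sum_m d_mx_m^{-2/r_m}:\ x_m\in[1,\infty),\ \prod_mx_m\le K\Big\}.$$

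For equal blocks, with $r=\min(k,d/M)$, the AM–GM inequality gives $\Phi=dK^{-2/(Mr)}$.

**Proposition 5.** *(a) For all block sizes and all $K\ge1$, we have $\Phi/(\pi e)\le\mathcal W_k\le4\Phi$.*

*(b) If the blocks are equal and $r$ divides $d/M$, then*

$$\inf_{K\ge1}\ \frac{K^{2/(Mr)}}d\,\mathcal W_k=\lim_{K\to\infty}\frac{K^{2/(Mr)}}d\,\mathcal W_k=4G_r.$$

*(c) If the blocks are equal, then*

$$\frac d3K^{-2/M}\le\mathcal W_1\le\frac dM\,\mathcal W_{\rm SQ}(M,K).$$

*Equality holds on the right if $M=1$ or if Proposition 3 applies to $(M,K)$.*

The proof is in Appendix E. With $M=1$, part (a) gives $\mathcal E^*_{\rm VQ}\le4dK^{-2/k}$ on $\mathcal P_k$ for every $K$. In general, PQ pays for the intrinsic dimension once in each block.

## 5 Numerical Comparison

Table 1 evaluates the bounds, including at the dimensions and codebook size used in the experiments of Anonymous (n.d.).

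Table 1: Worst-case errors for sources in the cube.

| Setting | From (1) and (2) | This paper |
|---|---|---|
| SQ, $d=16$, $K=2^{12}$ | not covered | $8e^{-1/2}\approx4.852$ |
| SQ, $d=16$, $K=2^{16}$ | $[1,\ 32]$ | $8/e\approx2.943$ |
| SQ, $d=8$, $K=2^{16}$ | $[0.125,\ 4]$ | $[0.166,\ 0.253]$ |
| PQ on lines, $d=16$, two equal blocks, $K=2^{16}$ | $\ge0.5/K$ | $[5.33/K,\ 5.37/K]$ |

## 6 Conclusion

The worst-case error of SQ has an exact formula at and below one bit per coordinate, and at certain codebook sizes up to about $1.19$ bits. The one-bit value fixes the best upper constant in the comparison of VQ, PQ and SQ, while the high-dimensional, high-resolution limit fixes the best lower constant. On subspaces, the worst-case error is determined up to universal factors for every choice of blocks.

## References

Anonymous. A unifying view of vector, product and scalar quantization: An information-theoretic perspective. Manuscript, n.d.

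K. Ball. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 1989.

W. G. Bath and V. D. VandeLinde. Robust memoryless quantization for minimum signal distortion. *IEEE Trans. Inf. Theory*, 28, 1982.

R. Ben Basat, M. Mitzenmacher and S. Vargaftik. How to send a real number using a single bit (and some shared randomness). *ICALP*, 2021.

X. Fang, W. Mou, Y. Yuan, D. Kong and T. G. J. Rudner. A unified rate-distortion perspective on vector, product, and scalar quantization. arXiv:2609.02107, 2026.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

H. Jégou, M. Douze and C. Schmid. Product quantization for nearest neighbor search. *IEEE Trans. PAMI*, 33, 2011.

E. Liberty, A. Padaki and A. Ingber. Provably near-optimal PQ in the extended Zador model. arXiv:2611.31579, 2026.

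V. B. Nevzorov, N. Balakrishnan and M. Ahsanullah. Simple characterizations of Student's $t_2$-distribution. *The Statistician*, 52, 2003.

L. Pronzato and A. Zhigljavsky. Sparse designs via quantization of the uniform measure on high-dimensional hypercubes. arXiv:2611.24507, 2026.

L. G. Roberts. Picture coding using pseudo-random noise. *IRE Trans. Inf. Theory*, 8, 1962.

C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.

P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory*, 28, 1982.

# Appendix

## A Proof of Proposition 1 and Corollary 1

With $c$ and $\ell$ as in Definition 1, put $T=\tanh u$. Then

$$\ell=\frac{1-c^2}2<\frac12,\qquad 1-\ell=c\cosh u=\frac1{1+T}.$$

For $|v|\le u$, let $\phi_v=\{-ce^{-v},\,ce^v\}$. This codebook has midpoint $c\sinh v$ and gap $2c\cosh v$.

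**Lemma 1.** *For every $u\ge0$,*

$$D_1(\mu_u)=c^2(1+u),\qquad D_2(\mu_u)=c^2u,\qquad D_3(\mu_u)=c^2(u-T).$$

*These errors are attained by $\{0\}$, by every $\phi_v$, and by $\{-1,0,1\}$, respectively.*

*Proof.* The case $u=0$ is immediate. Let $u>0$ and $X\sim\mu_u$. Under $x=c\sinh v$, the continuous part of $\mu_u$ becomes $\frac12\operatorname{sech}^2v\,dv$ on $[-u,u]$. It has mass $T$ and contributes $c^2(u-T)$ to $\mathbb EX^2$. The atoms contribute $1-T=c^2(1+T)$. This gives $D_1$.

For $|v|\le u$ and $t=c\sinh v$, integration gives

$$\Pr(X>t)=\frac{e^{-v}}{2\cosh v},\qquad \mathbb E[X\mathbf 1_{X>t}]=\frac{c}{2\cosh v}.$$

Hence, using symmetry for the second identity,

$$\mathbb E[X\mid X>t]=ce^v,\qquad \mathbb E[X\mid X<t]=-ce^{-v}.\tag{7}$$

Up to null sets, every split into two intervals of positive mass has a threshold $t\in[-\ell,\ell]$. By (7), its conditional mean is a centered variable with values in $\phi_v$, and so has variance $c^2$. Every such split therefore has error $D_1-c^2=c^2u$.

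Finally, let $y_1<y_2<y_3$ be an optimal three-point codebook, with midpoints $t_1<t_2$. The two cells below $t_2$ both have positive mass, so $t_2>-\ell$. Suppose $t_2<\ell$, and write $t_2=c\sinh v$. Then (7) gives $y_3=ce^v$, and so

$$y_2=2t_2-y_3=-ce^{-v}=\mathbb E[X\mid X<t_2].$$

The last mean lies strictly between $y_1$ and $y_2$, a contradiction. Thus $t_2\ge\ell$, and by symmetry $t_1\le-\ell$. The three cells carry the left atom, the continuous part and the right atom. The codebook is therefore $\{-1,0,1\}$, with error $c^2(u-T)$. $\square$

*Proof of Proposition 1.* **The maximizer.** We have $f'(u)=e^{-2u}\chi(u)$, where

$$\chi(u)=1-2w_1-2u+w_3(T^2+2T-1).$$

This function is strictly decreasing, since $\chi'(u)=-2+2w_3(1+T)(1-T^2)\le-2/3$. Also $\chi(0)=w_2-w_1$, and at $T=1/2$ we have $\chi\le13/12-\log3<0$. So the maximizer is unique and has $T<1/2$. It is zero if $w_2\le w_1$, and is the root of $\chi$ otherwise. From now on $u=u^\star$.

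Lemma 1 gives $\sum_nw_nD_n(\mu_u)=f(u)$. For the converse, we construct a random codebook $\phi$ that has $n$ points with probability $w_n$ and satisfies

$$R(x):=\mathbb E\,\mathrm{dist}(x,\phi)^2\le f(u)\quad\text{for all }x\in[-1,1].\tag{8}$$

This suffices, because $\sum_nw_nD_n(\mu)\le\int R\,d\mu$ for every $\mu$.

**The case $u=0$.** Use $\{0\}$, $\{-1,1\}$ and $\{-1,0,1\}$. Then $R$ is even, and is convex on each of $[0,\frac12]$ and $[\frac12,1]$. Its values at $0,\frac12,1$ are $w_2,\frac14,w_1$. Since $w_1\ge w_2$ and $w_1+w_2\ge2/3$, the largest of these is $w_1=f(0)$.

**The case $u>0$.** Put $\omega=\frac14\big(1-w_3(1+T)^2\big)>0$. Choose

- $\{0\}$ with probability $w_1$, and $\{-1,0,1\}$ with probability $w_3$;
- each of $\phi_{-u}$ and $\phi_u$ with probability $\omega$;
- $\phi_v$ with density $\frac12\,dv$ on $(-u,u)$.

The equation $\chi(u)=0$ is equivalent to $u+2\omega=w_2$, so the sizes have the required probabilities. The function $R$ is even and continuous.

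A codebook $y_1<\dots<y_n$ with midpoints $t_i$ satisfies

$$\mathrm{dist}(x,\phi)^2=(x-y_1)^2-2\sum_i(y_{i+1}-y_i)(x-t_i)_+ .$$

In the continuous family, gap times probability is $c\cosh v\,dv=d(c\sinh v)$. So, in the sense of distributions,

$$R''=2-2\cdot\mathbf 1_{[-\ell,\ell]}-4\omega(1-\ell)(\delta_{\ell}+\delta_{-\ell})-2w_3(\delta_{1/2}+\delta_{-1/2}).$$

Thus $R$ is affine and even on $[-\ell,\ell]$, hence constant there. For $\ell\le x\le1$,

$$R(x)-R(0)=(x-\ell)^2-4\omega(1-\ell)(x-\ell)-2w_3\big(x-\tfrac12\big)_+ .\tag{9}$$

Substituting $\omega$ and $1-\ell=1/(1+T)$ gives

$$R(1)=R(0),\qquad R(\tfrac12)-R(0)=\big(\tfrac12-\ell\big)\big(w_3(1+T)-\tfrac12\big)\le0 .$$

By convexity on $[\ell,\frac12]$ and on $[\frac12,1]$, we get $R\le R(0)$ on $[-1,1]$, with equality on the support of $\mu_u$. By Lemma 1, each codebook used is optimal for $\mu_u$ at its size. Hence $R(0)=\int R\,d\mu_u=f(u)$, which proves (8).

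**One bit.** If $w_2=1$, then $u=1/2$, $\omega=1/4$ and $f(u)=1/(2e)$.

Suppose $D_2(\mu)=1/(2e)$. Then equality holds throughout $D_2(\mu)\le\int R\,d\mu\le1/(2e)$. The right side of (9) is now $(x-\ell)(x-1)$, so $\mu$ is supported on $[-\ell,\ell]\cup\{\pm1\}$. Also, almost every $\phi_v$ is optimal for $\mu$, and by continuity every $\phi_v$ is.

Let $Q_v$ be the nearest point of $\phi_v$ to $X\sim\mu$. It satisfies $Q_v^2=c^2+2c\sinh v\;Q_v$. Since codewords are cell means, the error of $\phi_v$ is

$$\mathbb EX^2-\mathbb EQ_v^2=\mathbb EX^2-c^2-2c\sinh v\;\mathbb EX .$$

This does not depend on $v$, so $\mathbb EQ_v=\mathbb EX=0$. It follows that $\Pr(X>c\sinh v)=(1-\tanh v)/2$ for $|v|\le u$. The points $\pm\ell$ are cell boundaries and carry no mass. Hence $\mu=\mu_{1/2}$. $\square$

*Proof of Corollary 1.* Work first on $[-1,1]$. The parties share the random codebook above with $w_2=1$, and the sender names the nearer point. By (8), the cost is at most $1/(2e)$.

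Conversely, fix all the randomness of any protocol. The receiver then has at most two possible outputs, so the average error under $\mu_{1/2}$ is at least $1/(2e)$. Rescaling to $[0,1]$ divides errors by four. $\square$

## B Proof of Proposition 2

**Upper bound.** We use subtractive dithering (Roberts, 1962) with clipping. Ben Basat et al. (2021) use a similar truncation for one bit.

Consider $I=[-\frac18,\,n-\frac78]$, of length $n-\frac34$. Let $\tau$ be uniform on $[-\frac12,\frac12]$. Take as codewords the projections onto $I$ of the points $i+\tau$, for $0\le i\le n-1$.

For $x\in[0,n-1]$, the expected squared error before projection is $1/12$, and projection cannot increase it. For $x\in[-\frac18,0]$, use the codeword $\max(\tau,-\frac18)$. Its expected squared error is convex in $x$. It is at most $1/12$ at $x=0$, and equals $\frac13(\frac58)^3<\frac1{12}$ at $x=-\frac18$. The right end is symmetric. Averaging over the source and rescaling $I$ to length two gives the bound.

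**Lower bound.** Take Lebesgue measure on $[0,n-1.7]$, and add an atom of mass $0.3$ at distance $0.55$ beyond each end. The total mass is $n-1.1$, and the support has diameter $n-0.6$.

In an optimal partition, the two end cells contain the atoms. An inner cell of mass $t$ costs $t^3/12\ge t/4-1/6$. An end cell with continuous mass $t$ costs

$$\frac{t^3}{12}+\frac{0.3\,t}{0.3+t}\Big(0.55+\frac t2\Big)^2=\frac t4+\frac{t}{4(0.3+t)}\Big(\frac{t^3}3+0.4t^2-0.34t+0.063\Big).$$

Since $t^3/3\ge0.09t-0.018$ for $t\ge0$, the last bracket is at least $0.4t^2-0.25t+0.045>0$. The total cost is therefore at least

$$\frac{n-1.7}4-\frac{n-2}6=\frac{n-1.1}{12}.$$

Normalize the mass to one and the diameter to two. $\square$

## C Proof of Proposition 3

Put $a_2=d-a_1-a_3$ and $w_n=a_n/d$. The right side of (6) is then $d\,f(u^\star)$, and $2^{a_2}3^{a_3}\le K$.

**Upper bound.** Give $n$ levels to $a_n$ coordinates, assigned by a uniformly random permutation. By (5) and Proposition 1, every $\mathbb P\in\mathcal P$ satisfies

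$$\mathcal E^*_{\rm SQ}(\mathbb P,K)\le\sum_{i=1}^d\sum_{n=1}^3w_nD_n(\mathbb P_i)\le d\,f(u^\star).$$

**Lower bound.** Let all marginals be $\mu_u$ with $u=u^\star$. Then $T<1/2$ and $u=\operatorname{artanh}T\le4T/3$. Define the normalized gain $g_n=(D_1(\mu_u)-D_n(\mu_u))/c^2$. By Lemma 1,

$$g_1=0,\qquad g_2=1,\qquad g_3=1+T<\tfrac32,\qquad g_n\le1+u<2\quad(n\ge4).$$

An allocation $(n_i)$ has error $c^2\big(d(1+u)-\sum_ig_{n_i}\big)$. So it suffices to show that $\prod_in_i\le K$ implies

$$\sum_ig_{n_i}\le d-a_1+a_3T.\tag{10}$$

In case (a), allow lists of any length. Replace each entry $n\ge4$ by two 2s, and each pair of 3s by three 2s. These steps do not increase the product or decrease the total gain. Ignoring 1s, what remains is a list of $p$ twos and at most one 3. If there is no 3, the gain is $p\le b$. If there is one, then $3\cdot2^p\le K$ forces $p\le b-2+a_3$, so the gain is $p+1+T\le b+a_3T$. This proves (10).

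In case (b), we use

$$g_n\le1+T\,\frac{\log(n/2)}{\log(3/2)}\qquad(n\ge1).$$

Equality holds for $n=2,3$. The cases $n=1$ and $n\ge4$ follow from $T<1/2$, $u\le4T/3$ and $4/3<\log2/\log(3/2)<2$. Summing over the $d$ coordinates gives $\sum_ig_{n_i}\le d+jT$, which is (10). $\square$

## D Proof of Proposition 4

**Lower constant.** Apply Proposition 5(b), whose proof does not use Proposition 4, with $M=1$ and $k=d$. It shows that $K^{2/d}\mathcal W_{\rm VQ}(d,K)/d$ is at least $4G_d$ and tends to $4G_d$ as $K\to\infty$. By (4), the best constant valid for all $d$ is $2/(\pi e)$.

**Upper constant.** Put $F=K^{2/d}\mathcal W_{\rm SQ}(d,K)/d$. Proposition 3 gives $\mathcal W_{\rm SQ}(2,5)=1/e$, so $F=5s_2$ at $(2,5)$. We show that $F<5s_2$ in all other cases.

Every allocation gives $\mathcal W_{\rm SQ}\le\sum_is_{n_i}$. By Propositions 1 and 2,

$$s_3\le0.36\,s_2,\qquad s_4\le0.18\,s_2,\qquad n^2s_n\le\tfrac{16}{27}\quad(n\ge3).\tag{11}$$

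For $d=1$ this gives $F\le4s_2$.

For $d\ge2$, let $n=\lfloor K^{1/d}\rfloor\ge2$ and choose $j\in\{0,\dots,d-1\}$ with

$$n^{d-j}(n+1)^j\le K<n^{d-j-1}(n+1)^{j+1}.$$

Writing $\alpha=j/d$ and $q=(1+1/n)^2$, we obtain

$$F\le\big((1-\alpha)s_n+\alpha s_{n+1}\big)\,n^2q^{\alpha+1/d}.$$

*Case $n\ge3$.* Here $1<q\le16/9$, so $\log q<0.576$ and $\log q-1+1/q<0.138$. Using $1-x\le e^{-x}$ and $\alpha\le1-1/d$,

$$F\le\frac{16}{27}\Big(1-\alpha+\frac\alpha q\Big)q^{\alpha+1/d}\le\frac{16}{27}\exp\Big(0.138\Big(1-\frac1d\Big)+\frac{0.576}d\Big)\le\frac{16}{27}e^{0.357}<0.85<5s_2 .$$

*Case $n=2$, $d\ge5$.* Using $\log(1-x)\le-x-x^2/2$ and $\log(9/4)<0.811$,

$$\frac F{s_2}\le4(1-0.64\alpha)\Big(\frac94\Big)^{\alpha+1/5}\le4\exp\big(0.171\alpha-0.2\alpha^2+0.1622\big)<4e^{0.2}<5 .$$

*Case $n=2$, $2\le d\le4$.* Table 2 covers all $2^d\le K<3^d$. Each entry bounds $K^{2/d}\sum_is_{n_i}/(ds_2)$ by (11), at the largest $K$ in its range. Only $(d,K)=(2,5)$ reaches $5$. $\square$

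Table 2: The remaining cases.

| $d$ | $K$ | Allocation | $F/s_2$ at most |
|---|---|---|---|
| 2 | 4–5 | (2,2) | $K$ |
| 2 | 6–7 | (2,3) | 4.76 |
| 2 | 8 | (2,4) | 4.72 |
| 3 | 8–11 | (2,2,2) | 4.95 |
| 3 | 12–15 | (2,2,3) | 4.79 |
| 3 | 16–17 | (2,2,4) | 4.81 |
| 3 | 18–23 | (2,3,3) | 4.64 |
| 3 | 24–26 | (2,3,4) | 4.51 |
| 4 | 16–23 | (2,2,2,2) | 4.80 |
| 4 | 24–35 | (2,2,2,3) | 4.97 |
| 4 | 36–53 | (2,2,3,3) | 4.96 |
| 4 | 54–80 | (2,3,3,3) | 4.66 |

## E Proof of Proposition 5

**Lower bounds in (a) and (b).** Let $Y$ be uniform on $[-1,1]^k$. In block $m$, place $l_m=\lfloor d_m/r_m\rfloor$ copies of each of $Y_1,\dots,Y_{r_m}$, and fill the rest with zeros. This source belongs to $\mathcal P_k$.

Its $m$-th block is uniform on an $r_m$-dimensional cube of side $2\sqrt{l_m}$. Projecting codewords onto the span of that cube cannot increase the error. By the definition of $G_{r_m}$, any $n$ codewords for this block therefore have error at least

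$$4l_mr_mG_{r_m}\,n^{-2/r_m}.$$

Since $l_mr_m\ge d_m/2$, (4) and (5) give $\mathcal W_k\ge\Phi/(\pi e)$. In the setting of (b) we have $l_mr_m=d_m$, and so $\mathcal W_k\ge4G_r\Phi$.

**Upper bound in (a).** Block $m$ of any source in $\mathcal P_k$ lies in an $r_m$-dimensional ball of radius $\sqrt{d_m}$. We claim that any source in an $r$-dimensional ball $B$ of radius $\rho$ has $n$-point error at most $4\rho^2(n+1)^{-2/r}$.

For $r=1$, the midpoints of $n$ equal intervals give $\rho^2/n^2$, which suffices. For $r\ge2$, draw the codewords independently and uniformly from $B$. For $x\in B$ and $0\le t\le1$, the set $(1-t)x+tB$ lies in $B$ and within distance $2\rho t$ of $x$. Hence $(\mathrm{dist}(x,\phi)/2\rho)^r$ is stochastically at most the minimum of $n$ independent uniform variables on $[0,1]$. That minimum has mean $1/(n+1)$, and Jensen's inequality proves the claim.

Now take $n_m=\lfloor x_m\rfloor$, where $(x_m)$ attains $\Phi$.

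**Upper bound in (b).** We use the following case of the geometric Brascamp–Lieb inequality (Ball, 1989). If unit vectors $\theta_i\in\mathbb R^r$ and weights $c_i>0$ satisfy $\sum_ic_i\theta_i\theta_i^\top=I$, then for all $t_i>0$,

$$\mathrm{vol}\{z:|\langle z,\theta_i\rangle|\le t_i\text{ for all }i\}\le\prod_i(2t_i)^{c_i}.$$

The next step follows Ball's argument for sections of the cube. Put $\beta=d/M$. Each block lies in $C=L\cap[-1,1]^\beta$ for some $r$-dimensional subspace $L$. Let $v_i$ be the nonzero projections of the coordinate vectors onto $L$. Then

$$\sum_iv_iv_i^\top=I_L,\qquad \sum_i|v_i|^2=r,\qquad \sum_i|v_i|\le\sqrt{\beta r}.$$

The $\rho$-neighborhood $C_\rho$ of $C$ in $L$ satisfies the slab constraints with $\theta_i=v_i/|v_i|$ and $t_i=|v_i|^{-1}+\rho$. Taking $c_i=|v_i|^2$ and applying weighted AM–GM gives

$$\mathrm{vol}_r(C_\rho)\le\Big(\frac2r\sum_i\big(|v_i|+\rho|v_i|^2\big)\Big)^r\le\big(2\sqrt{\beta/r}+2\rho\big)^r.\tag{12}$$

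Fix $\varepsilon>0$ and an $N$-point codebook for $\mathrm{Unif}[0,1]^r$ with error at most $r(G_r+\varepsilon)N^{-2/r}$. Tile $L$ by a uniformly shifted grid of cubes of side $h$. Place a scaled copy of this codebook in each cube that meets $C$.

A fixed point of $C$ has a uniform position within its cube, so its expected error is at most $h^2r(G_r+\varepsilon)N^{-2/r}$. By (12) with $\rho=h\sqrt r$, every shift uses at most $N(2\sqrt{\beta/r}/h+2\sqrt r)^r$ codewords. For large $K$, this number equals $n=\lfloor K^{1/M}\rfloor$ when

$$h=\frac{2\sqrt{\beta/r}}{(n/N)^{1/r}-2\sqrt r}.$$

The block error is then at most $(4+o(1))\beta(G_r+\varepsilon)n^{-2/r}$, uniformly in $L$ and in the source. Sum over the blocks, let $K\to\infty$, and then let $\varepsilon\to0$.

**Part (c).** The lower bound is (b) with $r=1$. For a source in $\mathcal P_1$, block $m$ has the form $\sqrt{d/M}\,Y_m\theta_m$, with $\theta_m$ a fixed unit vector and $|Y_m|\le1$. Its PQ error is therefore $d/M$ times the SQ error of $(Y_1,\dots,Y_M)$, which gives the upper bound.

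For equality, take $X=Y(1,\dots,1)$ with scalar $Y$. If $M=1$, let the law of $Y$ range over all distributions on $[-1,1]$. If Proposition 3 applies to $(M,K)$, take $Y\sim\mu_{u^\star}$. $\square$

## F Limitations

Proposition 3 does not cover all codebook sizes. In particular, $s_n$ is bounded but not determined for $n\ge3$. The constant $5/(2e)$ is best for SQ, while for VQ alone we only locate the best upper constant in $[2/e,\,5/(2e)]$. The constants in Proposition 5(a) are not claimed to be optimal.
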